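\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Res}{Res}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}

\begin{document}

\title{Units and Real Conjugates of Algebraic Integers of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the algebraic integers of degree $n$ whose conjugates have mean square modulus at most $t$, for fixed $t>1$ and $n\to\infty$. There is a transition at $t=e/2$. Below it all but an exponentially small proportion are units, and the conjugates typically fill an annulus. Above it units are exponentially rare and the circular law holds. For every $t>1$ almost all of these numbers have $(c(t)+o(1))\sqrt n$ real conjugates, with an explicit $c(t)$. Their spatially averaged local statistics are those of the complex Ginibre ensemble in the plane, and those of an explicit Pfaffian process along the real axis. Their number is found up to a factor $\exp(O(\log^6n))$.
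\end{abstract}

\section{Introduction}

The eigenvalues of Ginibre's real Gaussian matrices \cite{Gin} fill a disc, and in dimension $n$ about $\sqrt{2n/\pi}$ of them are real \cite{EKS}. Their joint density was found by Lehmann and Sommers \cite{LS}. Its Pfaffian structure was worked out by Sinclair \cite{Sin1}, Forrester and Nagao \cite{FN}, Sommers \cite{Som} and Borodin and Sinclair \cite{BS}, and for odd dimension in \cite{SW,Sin2}. Sommers observed that a single skew-symmetric kernel governs all correlations, and that it can be read off from the density of complex eigenvalues. He closed by relating the real and complex eigenvalues through the real coefficients of the characteristic polynomial.

The Vandermonde factor in the joint density is indeed Lebesgue measure on these coefficients. One may therefore ask what remains when the coefficients are integers. Do the conjugates of a typical algebraic integer of large degree behave like eigenvalues of a random matrix?

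If the degree is fixed and the height tends to infinity, integer points can be replaced by volume, and random polynomials and Pfaffians appear \cite{CV,SY,CH,GKZ}. If the conjugates stay of bounded size and the degree grows, the lattice does not become fine in every direction, and arithmetic obstructions occur. This regime goes back to Fekete and Szeg\H{o} \cite{FS}, and for units to Robinson \cite{Rob}; see also \cite{LL}. Smith \cite{Smi} and Orloski and Sardari \cite{OS1} characterised the possible limit distributions of conjugates. Orloski and Sardari \cite{OS2} counted algebraic integers near an admissible H\"older distribution in terms of its logarithmic energy, up to a factor $\exp(O(n^{2-\delta}))$. Whether the norm is $\pm1$, however, is decided by factors $e^{O(n)}$, and the statistics on the real axis by factors $e^{O(\sqrt n)}$. In this paper we reach the accuracy $\exp(O(\log^6n))$ for a ball in Minkowski's norm.

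For a monic polynomial with roots $\alpha_i$ put $T_2(P)=\sum_i|\alpha_i|^2$. Fix $t>1$ and let
\[
\cA_n=\{P\in\mathbb Z[z]\ \text{monic, irreducible, of degree } n:\ T_2(P)\le tn\}.
\]
Each member accounts for $n$ algebraic integers of norm $\pm P(0)$. They are units when $|P(0)|=1$. Put $\lambda=0$ if $t\ge e/2$. Otherwise let $\lambda>0$ solve
\begin{equation}\label{lambda}
t=e\,(\lambda+\tfrac12)\,\lambda^\lambda(1+\lambda)^{-1-\lambda};
\end{equation}
the right side decreases strictly from $e/2$ to $1$. Set
\[
\sigma^2=\frac{t}{\lambda+1/2},\qquad r=\sigma\sqrt\lambda,\qquad R=\sigma\sqrt{1+\lambda},
\]
and let $\mu$ be the uniform probability measure on $\mathbb A=\{r\le|z|\le R\}$.

\begin{theorem}\label{T1}
(a) Let $1<t<e/2$. The proportion of non-units in $\cA_n$ is $2^{-\lambda n}\exp(O(\log^6n))$. For each fixed integer $a\ge1$ the proportion with $|P(0)|=a$ is $a^{-\lambda n}\exp(O(\log^6n))$.

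(b) Let $t>e/2$. The proportion of units is exponentially small in $n$, and a proportion tending to one has $\log|P(0)|=\frac n2\log(2t/e)+O(\log^7n)$.
\end{theorem}

The location of the transition is easy to understand. The circular law with mean square $t$ has geometric mean $\sqrt{2t/e}$, and the norm of a nonzero algebraic integer cannot have modulus below $1$.

The local statistics are governed by the entire function
\begin{equation}\label{S}
S(z)=\frac1{2\pi}\int_\R\frac{e^{ikz}}{M(k)}\,dk,\qquad M(k)=1+k\,e^{k^2/2}\int_0^ke^{-s^2/2}ds .
\end{equation}
In section 3 we build from $S$ a Pfaffian point process $\cX$ of real points and conjugate pairs, which does not depend on $t$. Let $X_P$ be the configuration of the rescaled roots $\sqrt n\,\alpha_i/\sigma$, and let $\mathbb A_n=(\sqrt n/\sigma)\mathbb A$.

\begin{theorem}\label{T2}
Let $t>1$ and let $P$ be uniform in $\cA_n$. The following limits hold in probability as $n\to\infty$.

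(a) The empirical distribution of the roots tends to $\mu$.

(b) The number of real roots, divided by $\sqrt n$, tends to $2S(0)\bigl(\sqrt{1+\lambda}-\sqrt\lambda\bigr)$.

(c) Given $P$, choose $b$ uniformly in $\mathbb A_n\cap\R$. Then the law of $X_P-b$ tends weakly to that of $\cX$. If $b$ is uniform in $\mathbb A_n$, it tends weakly to the complex Ginibre process of density $1/\pi$.
\end{theorem}

Configurations carry the vague topology. Part (c) concerns the conjugates of one typical algebraic integer, with only the point of observation averaged. Numerically $2S(0)\approx0.617$, against $\sqrt{2/\pi}\approx0.798$ for real Ginibre matrices.

Both theorems come from a comparison with a continuous ensemble. Let $L=2\lceil\lambda n/2\rceil$, and let $dF$ be Lebesgue measure on the coefficients of monic real polynomials of degree $n$. Put
\begin{equation}\label{W}
W_n(F)=|F(0)|^L\,e^{-nT_2(F)/2\sigma^2},\qquad \cN_n=e^{n^2t/2\sigma^2}\int W_n(F)\,dF,
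\end{equation}
and let $\PP_n$ be the probability measure proportional to $W_n\,dF$. The integral is a Pfaffian, see (\ref{pf}).

\begin{theorem}\label{T3}
For every $t>1$ we have $|\cA_n|=\cN_n\exp(O(\log^6n))$. Moreover $\log\cN_n=\frac12In^2+O(n\log n)$, where $I=(1+\lambda)\log R-\frac14$.
\end{theorem}

Theorem \ref{T2}(a) and the leading term $\frac12In^2$ are what the energy formula of \cite{OS2} leads one to expect. The other statements need the finer comparison.

Throughout, $n$ is large. Constants $C,c>0$ may depend on $t$ and on other fixed data. We write $n^{O(1)}$ for a quantity between $n^{-C}$ and $n^C$, and $O(n^{-\infty})$ for one that is $O(n^{-K})$ for every $K$. We use the potentials
\[
U(z)=\int\log|z-w|\,d\mu(w),\qquad V(z)=\frac{|z|^2}{2\sigma^2}-\lambda\log|z|+\ell,\qquad \ell=(1+\lambda)(\log R-\tfrac12).
\]
By direct integration, $U=V$ on $\mathbb A$ and $U\le V$ everywhere. The function $U$ is convex in $\log|z|$, constant for $|z|\le r$, and equal to $\log|z|$ for $|z|\ge R$. For $t\ge e/2$ we have $U(0)=\frac12\log(2t/e)$. For $t<e/2$, equation (\ref{lambda}) says that $U(0)=0$, that is, $\ell=\lambda(\log r-\frac12)$. In all cases
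\begin{equation}\label{I}
I=\int U\,d\mu=\frac t{2\sigma^2}+\ell,\qquad rR<1<R .
\end{equation}
For $\lambda>0$ the last inequalities hold because the concave function $\log$ has mean zero on $[r^2,R^2]$. Finally $U\ge\log^+|z|$. This is strict for $r<|z|<R$, and also at $z=0$ if $t>e/2$.

\section{Symplectic Structure}

For even $L\ge0$ consider monic real polynomials of degree $N$ with density
\[
Z_{N,L}^{-1}\,|F(0)|^L\,e^{-T_2(F)/2}.
\]
For $N=n$ and $L$ as in (\ref{W}), their roots have the law of $X_F$ under $\PP_n$. We regard the roots as a point process on $\R\cup\HH$, where $\HH$ is the upper half plane. The reference measure is length on $\R$ plus area on $\HH$, and we write $z=x+iy$. Multiplication $(P,Q)\mapsto PQ$ of monic polynomials has Jacobian $|\Res(P,Q)|$, and for a quadratic with roots $z,\bar z$ we have $dQ=4y\,d^2z$. So this is the induced real Ginibre ensemble \cite{FBKSZ} with $\operatorname{erfc}(\sqrt2\,y)$ replaced by $e^{-2y^2}$. Its skew form is
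\begin{equation}\label{omega}
\omega(u,v)=\iint_{\R^2}\sgn(x'-x)u(x)v(x')\,dx\,dx'+2i\int_\C\sgn(y)\,e^{-2y^2}u(z)v(\bar z)\,d^2z .
\end{equation}
Let $e_j(z)=z^je^{-z^2/2}/\sqrt{j!}$ and $J=\{L,\dots,L+N-1\}$. Let $A$ be the matrix $\omega(e_j,e_k)$ with indices in $J$. For odd $N$ we adjoin a last index $\infty$, with $\omega(u,e_\infty)=-\omega(e_\infty,u)=\int_\R u$. Each point $p\in\R\cup\HH$ carries two functionals:
\[
\xi_pu=e^{-(\operatorname{Im}p)^2}u(p),\qquad \chi_xu=\int_\R\sgn(x'-x)u(x')\,dx',\qquad \chi_zu=2i\,e^{-y^2}u(\bar z),
\]
where $x\in\R$ and $z\in\HH$. They vanish on $e_\infty$, except that $\chi_xe_\infty=1$. For a functional $\varphi$ let $\varphi^\sharp$ be the combination of the basis vectors of $A$ with $\omega(\varphi^\sharp,e_k)=\varphi e_k$ for every index $k$ of $A$.

We use the Pfaffian formulas for general weights, from \cite{Sin1,BS} for even $N$ and \cite{Sin2} for odd $N$. In our notation they give the normalisation and the $k$-point densities as
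\begin{equation}\label{pf}
Z_{N,L}=\Pf A\ \prod_{j\in J}\sqrt{j!},\qquad R_k(p_1,\dots,p_k)=\Pf\bigl[\cK(p_i,p_j)\bigr]_{i,j\le k},
\end{equation}
\begin{equation}\label{K}
\cK(p,q)=\begin{pmatrix}\xi_p\xi_q^\sharp&\xi_p\chi_q^\sharp\\ \chi_p\xi_q^\sharp&\chi_p\chi_q^\sharp-\epsilon(p,q)\end{pmatrix}.
\end{equation}
Here $\epsilon(p,q)=\sgn(q-p)$ if both points are real, and $\epsilon(p,q)=0$ otherwise.

From $j!\ge(j/e)^j$ we get
\begin{equation}\label{gauss}
|\xi_ze_j|=\frac{|z|^je^{-|z|^2/2}}{\sqrt{j!}}\le e^{-(|z|-\sqrt j)^2/2}.
\end{equation}
The square of the middle expression has integral $\pi$ over $\C$, and $\int_\R|e_j|\le\sqrt{2\pi}$. Hence all the numbers $\omega(e_j,e_k)$, $\xi_pe_j$ and $\chi_pe_j$ are bounded by an absolute constant.

We have no closed formula for $A^{-1}$. Sommers' polarisation of the complex density \cite{Som} nevertheless gives a bound, which is all that we need.

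\begin{lemma}\label{L1}
Let $N\ge2$ and $N+L\le Cn$. Then the entries of $A^{-1}$ are at most $n^C$ in modulus, and
\begin{equation}\label{second}
\E_{N-2,L}\,\sup_z|z^LF(z)|^2e^{-|z|^2}\le n^C\,Z_{N,L}/Z_{N-2,L}.
\end{equation}
A bounded change of $(N,L)$ within this range multiplies $\Pf A$ by $n^{O(1)}$.
\end{lemma}

\begin{proof}
Put $f=z^LF$ and $H(z,w)=(Z_{N-2,L}/Z_{N,L})\,\E_{N-2,L}[f(z)f(w)]$. Splitting off a quadratic factor gives $R_1(z)=4y\,e^{-|z|^2}H(z,\bar z)$ on $\HH$. Compare this with $R_1(z)=\xi_z\chi_z^\sharp$ and treat $z,\bar z$ as independent variables. This gives (compare \cite{APS})
\begin{equation}\label{polar}
\sum_{j,k\in J}(A^{-1})_{kj}\frac{z^jw^k}{\sqrt{j!\,k!}}=(w-z)H(z,w).
\end{equation}
Let $\|f\|^2=\pi^{-1}\int|f|^2e^{-|z|^2}$, so that $|f(z)|^2e^{-|z|^2}\le\|f\|^2$. The probability density $|f|^2e^{-|z|^2}/\pi\|f\|^2$ is at most $1/\pi$ and has second moment at most $N+L$. It therefore gives mass at least $\frac12$ to $|y|\ge c/\sqrt n$. From $\int_\HH R_1\le N/2$ we obtain
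\[
(Z_{N-2,L}/Z_{N,L})\,\E_{N-2,L}\|f\|^2\le Cn^{3/2}.
\]
This proves (\ref{second}). By Cauchy--Schwarz it also bounds the coefficients of $H$ in the orthonormal basis $z^j/\sqrt{j!}$, and by (\ref{polar}) the entries of $A^{-1}$ with indices in $J$. For odd $N$, solve the equation $(A^{-1}A)_{jL}=\delta_{jL}$ for $(A^{-1})_{j\infty}$ and use
\[
|A_{\infty L}|=\sqrt{2\pi}\,(L-1)!!/\sqrt{L!}\ge c(L+1)^{-1/4}.
\]

Now let $A'$ be another of our matrices, obtained from $A$ by deleting two indices. Up to sign, $\Pf A'/\Pf A$ is an entry of $A^{-1}$, and its reciprocal is an entry of the Schur complement of $A'$ in $A$. Both are at most $n^C$. Such deletions link $(N+2,L)$ to $(N,L)$ and to $(N,L+2)$, and for even $N$ they link $(N+1,L)$ to $(N,L)$. This proves the last claim.
\end{proof}

In particular,
\begin{equation}\label{R1}
R_1(p)\le n^C\max_{j\in J}e^{-(|p|-\sqrt j)^2/2}.
\end{equation}

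We return to the scale of (\ref{W}). By (\ref{pf}),
\[
\log\cN_n=\frac{n^2t}{2\sigma^2}+\sum_{j\in J}\vartheta_n(j)+\log\Pf A,\qquad \vartheta_n(j)=(j+1)\log\frac\sigma{\sqrt n}+\frac12\log j!\,.
\]
Stirling's formula gives $\vartheta_n(j)=n\ell+O(\log n)$ for $j=(1+\lambda)n+O(1)$. If $\lambda>0$ the same holds for $j=\lambda n+O(1)$. Now increase $n$ by one. The first term grows by $nt/\sigma^2+O(1)$. The change of scale lowers the sum by $nt/2\sigma^2+O(1)$. The set $J$ gains one more index at the top than it loses at the bottom. Hence, by Lemma \ref{L1} and (\ref{I}),
\begin{equation}\label{ratio}
\cN_{n+1}/\cN_n=n^{O(1)}e^{nI},\qquad \log\cN_n=\tfrac12In^2+O(n\log n).
\end{equation}

\begin{lemma}\label{L2}
Let $0\le\Lambda\le n$, and let $d_F(z)$ be the distance from $z$ to the roots of $F$. Outside an event of $\PP_n$-probability at most $n^Ce^{-\Lambda}$,
\[
e^{-\Lambda}\min(1,d_F(z))\le|F(z)|\,e^{-nU(z)}\le e^{\Lambda}\qquad\text{for all }z\in\C .
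\]
\end{lemma}

\begin{proof}
Keep the weight $w(z)=|z|^Le^{-n|z|^2/2\sigma^2}$ fixed. Let $Z_N$ and $\E_N$ refer to this weight and degree $N$. For $N=n+O(1)$ the preceding computation gives $Z_{N+1}/Z_N=n^{O(1)}e^{n\ell}$. The function
\[
\tilde w=w\,e^{nU-n\ell}=|z|^{L-\lambda n}e^{-n(V-U)}
\]
is bounded below on $\mathbb A$, and $\int_\R\tilde w+\int_\C\tilde w^2\le C$. For $N=n$ and $N=n-2$, (\ref{second}) now gives
\begin{equation}\label{sup}
\E_N\sup|F|^2e^{-2nU}\le n^C.
\end{equation}
The supremum is at first over $\mathbb A$, and then over $\C$ by the maximum principle. Markov's inequality gives the upper bound.

Call a root $\alpha$ bad if $|F'(\alpha)|\le\tau(\alpha)$, where $\tau=e^{nU-\Lambda}$. Split off the real linear or quadratic factor of $\alpha$, and call the cofactor $G$. For a bad real root $x$ the Jacobian is $|G(x)|\le\tau$. For a bad root $z\in\HH$ it is $4y|G(z)|^2\le2\tau|G(z)|$. By (\ref{sup}), the expected number of bad roots in $\R\cup\HH$ is at most
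\[
\frac{Z_{n-1}}{Z_n}\int_\R\tau w+\frac{Z_{n-2}}{Z_n}\int_\HH2\tau w^2\,\E_{n-2}|G|\le n^Ce^{-\Lambda}.
\]
Suppose that no root is bad. By (\ref{R1}) we may also suppose that all roots have modulus at most $n$. For $0\le j<n$ put $c_j=\inf_ze^{nU(z)}/|z|^j$. Partial fractions give
\[
\frac{c_j|z|^j}{|F(z)|}\le\sum_\alpha\frac{c_j|\alpha|^j}{|F'(\alpha)|\,|z-\alpha|}\le\frac{ne^\Lambda}{d_F(z)} .
\]
The function $nU-j\log|z|$ is minimal at $|z|^2=\sigma^2(\lambda+j/n)$. It exceeds its minimum by at most $\frac12$ between this radius and the one for $j+1$. Hence $e^{nU(z)}\le2\max(1,|z|)\max_jc_j|z|^j$ for all $z$. The lower bound follows up to a power of $n$, which is absorbed by shifting $\Lambda$.
\end{proof}

\section{$k$-point densities}

The form (\ref{omega}) is invariant under real translations. Write $u(z)=\int\hat u(k)e^{ikz}dk/2\pi$. Plancherel's formula on each horizontal line, together with $2\int_0^\infty e^{-2y^2}\sinh(2ky)\,dy=(M(k)-1)/k$, gives
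\[
\omega(u,v)=\mathrm{p.v.}\!\int\hat u(-k)\,\hat v(k)\,\frac{2iM(k)}k\,\frac{dk}{2\pi}.
\]
It follows that the functions
\begin{equation}\label{flat}
\xi_p^\flat=\tfrac12e^{-(\operatorname{Im}p)^2}S'(\cdot-p),\qquad \chi_x^\flat=S(\cdot-x),\qquad \chi_z^\flat=ie^{-y^2}S'(\cdot-\bar z)
\end{equation}
satisfy $\omega(\varphi^\flat,e_k)=\varphi e_k$ for all $k\ge0$. This also holds for $k=\infty$, because $\int S=1$ and $\int S'=0$. Let $\cK_\infty$ be the kernel (\ref{K}) with $\flat$ in place of $\sharp$.

The function $m=e^{-k^2/2}M$ is even and satisfies $m(0)=1$ and $m''=e^{-k^2/2}$. So $1/m$ and $k/m$ are bounded together with all their derivatives, and $k/m\to\pm\sqrt{2/\pi}$ as $k\to\pm\infty$. Integration by parts in (\ref{S}) gives, for every $K$,
\[
|S(x+iy)|+|S'(x+iy)|\le C_K\,e^{y^2/2}(1+|x|)^{-K}.
\]
For real $x,x'$ the lower right entry of $\cK_\infty(x,x')$ is $-2\sgn(x'-x)\int_{|x'-x|}^\infty S$. Consequently every entry satisfies
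\begin{equation}\label{decay}
|\cK_\infty(p,q)|\le C_K(1+|p-q|)^{-K}.
\end{equation}
Define the bulk by
\[
\Omega=\bigl\{\sqrt{\lambda n}+n^{1/10}\le|z|\le\sqrt{(1+\lambda)n}-n^{1/10}\bigr\}.
\]

\begin{lemma}\label{L3}
The kernel of $X_F$ under $\PP_n$ satisfies $\cK(p,q)=\cK_\infty(p,q)+O(n^{-\infty})$, uniformly for $p,q$ within a bounded distance of $\Omega$.
\end{lemma}

\begin{proof}
The function $1/m$ and all its derivatives are square integrable. Thus $1/m=\hat\rho$, where $\int|s|^K|\rho(s)|\,ds<\infty$ for every $K\ge0$, and $S=\rho*\gamma$ with $\gamma(z)=e^{-z^2/2}/\sqrt{2\pi}$. By (\ref{gauss}), the coefficient of $e_j$ in $e^{-(\operatorname{Im}b)^2}\gamma(\cdot-b)$ has modulus at most $e^{-(|b|-\sqrt j)^2/2}$. Also $e_j'=\sqrt j\,e_{j-1}-\sqrt{j+1}\,e_{j+1}$.

Let $\varphi$ be $\xi_q$ or $\chi_q$, and split the convolution defining $\varphi^\flat$ at $|s|=\frac12n^{1/10}$. The coefficients of $\varphi^\flat$ with $j\notin J$ then have absolute sum $O(n^{-\infty})$. For small $s$ this comes from the Gaussian bound, and for large $s$ from the moments of $\rho$. Let $v$ be the part of $\varphi^\flat$ with indices in $J$. Since $\omega(e_j,e_k)$ is bounded, $\omega(v-\varphi^\sharp,e_k)=O(n^{-\infty})$ for every index $k$ of $A$. By Lemma \ref{L1} the coefficients of $v-\varphi^\sharp$ are $O(n^{-\infty})$. Now apply $\xi_p$ or $\chi_p$.
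\end{proof}

Hadamard's inequality bounds the $k$-point densities near $\Omega$ by $(Ck)^{k/2}$. So they converge to the densities of a unique point process on $\R\cup\HH$ with kernel $\cK_\infty$, which is invariant under real translations. Adding the mirror images of its points gives $\cX$. For example, $R_1(x)=S(0)$ on $\R$ and $R_1(z)=ie^{-2y^2}S'(2iy)$ on $\HH$. Two real points at distance $s$ have density
\[
R_2=S(0)^2-S(s)^2-S'(s)\int_s^\infty S .
\]
With $\gamma$ in place of $S$ this is the real Ginibre formula of \cite{FN,Som}.

Let $z$ and $w$ move away from the real axis at bounded distance from each other. Then the diagonal entries of $\cK_\infty(z,w)$ tend to zero. By the limit of $k/m$, the upper right entry is
\[
\pi^{-1}\exp\bigl(-(\operatorname{Im}z)^2-(\operatorname{Im}w)^2-(z-\bar w)^2/2\bigr)+o(1).
\]
Up to phases which cancel in determinants, this is Ginibre's kernel $\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}$. Thus $\cX-b$ tends to the complex Ginibre process as $\operatorname{Im}b\to\infty$.

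To pass to integers we need much smaller exceptional probabilities than a variance estimate would give.

\begin{lemma}\label{L4}
Let $G$ be a measurable function of a configuration which depends only on the points in a fixed disc about $0$. Suppose that $|G|\le C(1+k)$ when that disc contains $k$ points. Let $\Omega_1=\Omega\cap\R$ with length measure and $\Omega_2=\Omega\cap\HH$ with area measure. For $i=1,2$ and fixed $\varepsilon>0$,
\[
\PP_n\Bigl(\Bigl|\int_{\Omega_i}\bigl(G(X_F-b)-\E G(\cX-b)\bigr)db\Bigr|>\varepsilon n^{i/2}\Bigr)\le\exp(-cn^{2/5}).
\]
\end{lemma}

\begin{proof}
Take centres $b_1,\dots,b_\nu\in\Omega_i$ at mutual distance at least $n^{1/10}$, so that $\nu\le Cn^{2i/5}\le n$. The $j$th window is the part of the disc about $b_j$ that lies in $\R\cup\HH$. For $|\beta|\le1$ put
\[
H_j(X)=\exp\bigl(\beta G(X-b_j)-\beta\,\E G(\cX-b_j)\bigr),\qquad \bar H_j=\E H_j(\cX).
\]
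The bound on the densities gives $\bar H_j\le1+C\beta^2$. By M\"obius inversion $H_j-\bar H_j=\sum_Yf_j(Y)$, where $Y$ runs over the sets of points in the $j$th window and $|f_j(Y)|\le C^{1+|Y|}$. For any set $\mathcal J$ of windows, therefore,
\[
\E\prod_{j\in\mathcal J}(H_j-\bar H_j)=\sum_{(k_j)}\frac1{\prod_jk_j!}\int\prod_{j\in\mathcal J}f_j\ \Pf[\cK],
\]
with $k_j$ integration variables in window $j$.

Let $\cK_0$ equal $\cK_\infty$ within each window and zero between windows. By Lemma \ref{L3} and (\ref{decay}), $\cK-\cK_0=O(n^{-5})$. For points in windows $j$ and $l$ (possibly equal), replace $\cK$ by $\cK_0+s_js_l(\cK-\cK_0)$, and call the resulting series $\Psi(s)$. Let all $|s_j|\le n^2$ and put $k=\sum k_j$. Hadamard's inequality bounds the Pfaffian by
\[
\prod_j(Ck_j+k/n)^{k_j/2}\le e^k\prod_j(Ck_j)^{k_j/2}.
\]
So $\Psi$ is holomorphic and bounded by $C^{|\mathcal J|}$ on this polydisc. It vanishes when some $s_j=0$, since the factor $\E(H_j(\cX)-\bar H_j)$ then splits off. Schwarz's lemma in each variable gives $|\Psi(1,\dots,1)|\le(C/n^2)^{|\mathcal J|}$. Expanding the product, we get
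\[
\E\prod_jH_j\le(1+C\beta^2+Cn^{-2})^\nu\le2\exp(C\beta^2n^{2i/5}).
\]
The integral in the lemma is $n^{i/10}$ times an average of sums over shifted grids of mesh $n^{1/10}$. By Jensen's inequality the same exponential moment bound holds for this average. Markov's inequality with $\beta=\pm c\varepsilon$ completes the proof.
\end{proof}

\section{Integer Points: Upper Bounds}

Let $\mathcal P_n\supset\cA_n$ be the set of all monic integer polynomials of degree $n$ with $T_2(P)\le tn$ and $P(0)\ne0$. Put
\[
\eta=n^{-10},\qquad u_P(z)=\sum_i\log\max(|z-\alpha_i|,\eta).
\]
We call $P$ \emph{regular} if $\sup_\C|u_P-nU|\le n^{9/10}$.

Two standard tools will be used repeatedly. The first is Hoeffding's inequality \cite{Hoe}. Consider a sum of $q$ terms of size $O(\log n)$ which are independent or sampled without replacement. For $C$ large, it lies within $C\sqrt q\log^{3/2}n$ of its mean, except with probability below any prescribed power of $1/n$.

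The second is Rouch\'e's theorem. Let $F,G$ be monic of degree $k$, and suppose that $|G-F|<|F|$ wherever $d_F\ge\varrho$. Then their roots can be matched within distance $2k\varrho$.

\begin{lemma}\label{L5}
At most $\cN_n\exp(-cn^{5/3})$ members of $\mathcal P_n$ are not regular.
\end{lemma}

\begin{proof}
\emph{Nodes.} Put $\Theta=\exp(\sqrt n\log^2n)$ and $\eta_0=\eta/n$. Given $P$, choose $\zeta_i$ independently and uniformly on the circles $|\zeta_i-\alpha_i|=\eta_0$. With probability $1-O(1/n)$ all mutual distances exceed $\eta_0n^{-3}$. Given $\zeta_i$, the mean of $\log\max(|\zeta_i-\zeta_j|,\eta_0n^{-3})$ is at least $\log\max(|\zeta_i-\alpha_j|,\eta_0)$. Apply Hoeffding's inequality to the sum over $j\ne i$. Then round the nodes to a fixed grid of mesh $\eta_0n^{-5}$, which changes both sums by $O(1)$. We obtain grid points with
\begin{equation}\label{nodes}
|\zeta_i-\alpha_i|\le2\eta_0,\qquad|\zeta_i-\zeta_j|\ge n^{-15}\quad(i\neq j),\qquad|P(\zeta_i)|\le\Theta\,|\Phi'(\zeta_i)|,
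\end{equation}
where $\Phi=\prod(z-\zeta_i)$. There are at most $n^{Cn}$ possible sets of nodes.

\emph{Counting for fixed nodes.} Let $\tau_l$ be the minimum of $\max_i|Q(\zeta_i)|$ over monic complex $Q$ of degree $l$. Suppose that two polynomials satisfy (\ref{nodes}) and that their difference $D$ has degree at most $n-1-l$. For any such $Q$, the coefficient of $z^{n-1-l}$ in $D$ equals $\sum_iD(\zeta_i)Q(\zeta_i)/\Phi'(\zeta_i)$. Choosing the coefficients of $P$ from the top, we find at most
\[
\prod_{l=0}^{n-1}(1+2n\Theta\tau_l)
\]
polynomials for these nodes.

Let $Y$ be a nonempty set of nodes, of any size, for which the product $\Delta(Y)$ of mutual distances is maximal. Let $\Phi_Y$ be the monic polynomial with roots $Y$. Maximality gives $|\Phi_Y|\le1$ at all nodes and $|\Phi_Y'|\ge1$ on $Y$. We need three estimates.

If $l\ge|Y|$, multiply $\Phi_Y$ by $l-|Y|$ linear factors with independent uniform roots in $Y$. At a node outside $Y$ the logarithm of the modulus of each factor has mean at most zero. Hoeffding's inequality gives $\tau_l\le\Theta$.

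If $l<|Y|$, the same inequality gives a subset $Y'\subset Y$ of size $l+1$ with $|\Phi_{Y'}'|\ge1/\Theta$ on $Y'$. Since $1=\sum_{Y'}Q/\Phi_{Y'}'$, we get $\tau_l\ge1/(n\Theta)$.

Finally, choose $|Y|$ nodes successively, each maximising the product of its distances to the earlier ones. This shows that $\prod_{l<|Y|}\tau_l\le\Delta(Y)$.

The nodes therefore carry at most $\Delta(Y)\exp(Cn^{3/2}\log^2n)$ polynomials. By (\ref{ratio}) it remains to prove that $P$ is regular whenever
\begin{equation}\label{large}
\log\Delta(Y)\ge\tfrac12In^2-n^{5/3}.
\end{equation}

\emph{Energy.} Write $\mathcal E(\nu)=\iint\log|z-w|\,d\nu\,d\nu$. Spread mass $1/n$ uniformly on the circle of radius $\eta$ about each root. The resulting measure $\mu_P$ has potential $u_P/n$. Since $|P(0)|\ge1$, it satisfies
\begin{equation}\label{constraints}
\int|z|^2d\mu_P\le t+\eta^2,\qquad\int\log|z|\,d\mu_P\ge0 .
\end{equation}
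Let $\nu$ be the part of $\mu_P$ belonging to $Y$, and let $1-s$ be its mass. The mean of $\log|z-w|$ over the circles $i$ and $j$ is at least $\log\max(|\alpha_i-\alpha_j|,\eta)\ge\log|\zeta_i-\zeta_j|-4/n$. So (\ref{large}) gives $\mathcal E(\nu)\ge I-3n^{-1/3}$.

Replace $\mu_P-\nu$ by the uniform measure of mass $s$ on $|z|=b$, where $b$ is the geometric mean of $|z|$ under $\mu_P-\nu$. (If $s=0$, nothing is replaced.) By Jensen's inequality the resulting measure $\mu'$ also satisfies (\ref{constraints}). Moreover
\[
\mathcal E(\mu')-\mathcal E(\nu)=s\Bigl(2\int\log\max(|z|,b)\,d\nu+s\log b\Bigr)\ge0 .
\]
This is clear for $b\ge1$. For $b<1$ it follows from $\int\log|z|\,d\nu\ge-s\log b$.

By (\ref{I}) and (\ref{constraints}), $\int U\,d\mu'\le\int V\,d\mu'\le I+C\eta^2$. Hence
\[
\Gamma:=-\mathcal E(\mu'-\mu)=2\int U\,d\mu'-I-\mathcal E(\mu')\le4n^{-1/3}.
\]
For Lipschitz $\phi$ which is constant near infinity, Green's formula gives
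\[
\Bigl|\int\phi\,d(\mu'-\mu)\Bigr|^2\le\frac\Gamma{2\pi}\int|\nabla\phi|^2 .
\]
First take $\phi(w)=\bigl(1-n^{1/9}\,|\min(|w|,R+1)-\min(b,R+1)|\bigr)^+$. This gives $s\le Cn^{-1/9}$. Next fix $|z|\le n$, and let $\phi(w)$ be $\log|w-z|$ truncated below at $\log\eta_0$ and above at $\log3n$. This gives
\[
|u_P(z)/n-U(z)|\le C\bigl(n^{-1}+s\log n+\sqrt{\Gamma\log n}\bigr)\le n^{-1/10}.
\]
The maximum principle extends the bound to $|z|>n$.
\end{proof}

We show next that near a regular polynomial the lattice is fine in all but $O(\log^3n)$ directions. For $t\le e/2$ the coarse directions lie at both ends of the polynomial.

Say that a monic real polynomial $F$ is \emph{close} to $P$ if their roots can be matched within $n^{-5}$ and $|F(0)/P(0)-1|\le n^{-2}$.

\begin{proposition}\label{P1}
Let $E\subset\mathcal P_n$ consist of regular polynomials with $|P(0)|\ge a\ge1$. Let $E^+$ be the set of $F$ that are close to some member of $E$. Then
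\[
|E|\le\exp(C\log^6n)\,a^{-\lambda n}\,\cN_n\,\PP_n(E^+).
\]
\end{proposition}

\begin{proof}
\emph{A local norm.} Put $\eta_1=4n^2\eta$ and $|f|_*(z)=\max_{|\zeta-z|\le\eta_1}|f(\zeta)|$. For polynomials $D$ of degree less than $n$ define
\[
\|D\|_P=\max\Bigl(\sup_z\frac{|D|_*(z)}{|P|_*(z)},\ \frac{|D(0)|}{|P(0)|}\Bigr),\qquad\cB_P=\{D\text{ real}:\|D\|_P\le n^{-2}\}.
\]
Let $F\in P+\cB_P$. By the triangle inequality, $\|\cdot\|_F$ and $\|\cdot\|_P$ agree up to a factor $1+O(n^{-2})$. Where $d_P\ge n\eta_1$ we have $|P|_*\le e|P|$, so $F$ is close to $P$ by Rouch\'e's theorem.

\emph{A triangular basis.} Let $P$ be regular. Put $s_*=0$ if $t>e/2$, and $s_*=\mu(|z|\le1)\in(0,1)$ otherwise. In both cases
\begin{equation}\label{gap}
U(z)\ge s_*\log|z|+c\qquad\text{for all }z.
\end{equation}
In the second case this is the tangent inequality at $|z|=1$, where $U>0$.

Put $j_1=0$, and $j_q=1+\lfloor s_*(q-2)\rfloor$ for $2\le q\le n$. The intervals of exponents $[j_q,\,j_q+n-q]$ shrink from $[0,n-1]$ to a single point, losing one endpoint at each step. Let $k_q$ be the endpoint which the $q$th interval loses, with $k_n=j_n$.

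Apply Hoeffding's inequality on a net of mesh $\eta/n$. It gives a monic complex factor $P_q$ of $P$, of degree $q$, such that
\begin{equation}\label{thin}
|u_{P_q}-qU|\le qn^{-1/10}+C\sqrt q\log^{3/2}n\qquad\text{on }|z|\le n .
\end{equation}
The polynomial $z^{j_q}P/P_q$ has its exponents in the $q$th interval. Let $B_q$ be the multiple of it in which $z^{k_q}$ has coefficient $1$. If $k_q$ is the upper endpoint, the multiplier is $1$. Otherwise it is $P_q(0)/P(0)$, of modulus at most $e^{u_{P_q}(0)}$. This second case occurs only if $q=1$ or $U(0)=0$, so (\ref{thin}) controls the multiplier.

Around any point $z$ there is a circle of radius between $\eta_1$ and $(1+1/n)\eta_1$ on which $d_P\ge\eta$. On it $|P|\le(1+1/n)^n|P|_*(z)$ and $|P_q|=e^{u_{P_q}}$. Hence
\[
\frac{|z^{j_q}P/P_q|_*}{|P|_*}\le e\,\sup_\zeta|\zeta|^{j_q}e^{-u_{P_q}(\zeta)}.
\]
Since $j_q\le q$, the maximum principle restricts the supremum to $|\zeta|\le n$. There $j_q\log|\zeta|-qU(\zeta)\le-cq+C\log n$. For $|\zeta|\ge1/n$ this follows from (\ref{gap}) and $|j_q-s_*q|\le2$. For smaller $\zeta$ it follows by comparison with $|\zeta|=1/n$, since $U$ is Lipschitz. Also $B_1(0)=1$, and $B_q(0)=0$ for $q\ge2$. Altogether,
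\begin{equation}\label{basis}
\|B_q\|_P\le\exp\bigl(-cq+C\sqrt q\log^{3/2}n\bigr).
\end{equation}
Taking real parts of the coefficients does not increase the norm, so we may assume that $B_q$ is real.

Consider the box
\[
K_P=\Bigl\{\sum_qx_qB_q:\ |x_q|<\tfrac12\min\bigl(1,\,n^{-4}/\|B_q\|_P\bigr)\Bigr\}\subset n^{-1}\cB_P .
\]
The $B_q$ are unitriangular with respect to $z^{k_1},\dots,z^{k_n}$. So the translates of $K_P$ by integer polynomials are disjoint, and $\vol K_P$ is the product of the minima. By (\ref{basis}) only $O(\log^3n)$ of these differ from $1$, and each is at least $\exp(-C\log^3n)$. Thus $\vol K_P\ge\exp(-C\log^6n)$.

\emph{Overlaps.} Fix $F$ and let $E_F=\{P\in E:F\in P+\cB_P\}$. If $P_0\in E_F$, the sets $P+K_{P_0}$ with $P\in E_F$ are disjoint and lie in $F+(1+C/n)\cB_F$. Also $\vol\cB_F\le C\vol\cB_P$ for $P\in E_F$. Therefore
\[
\sum_{P\in E_F}\frac1{\vol\cB_P}\le\frac C{\vol K_{P_0}}\le\exp(C\log^6n).
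\]
Integration over $F$ gives $|E|\le\exp(C\log^6n)\vol E^+$. On $E^+$ we have $W_n\ge\frac12a^{\lambda n}e^{-n^2t/2\sigma^2}$, and the claim follows.
\end{proof}

\section{Integer Points: Lower Bound}

We multiply a typical real polynomial by a factor which makes the coarse coefficients integral, and then round the others. Correcting the leading coefficients before rounding is the method of \cite{FS}, and auxiliary factors are used for this in \cite{Smi,OS1}. Our factor has degree only $O(\log^2n)$. It also adjusts $T_2$ and, when $t\le e/2$, the norm and the lowest coefficients.

\begin{proposition}\label{P2}
If $t>e/2$, then $|\cA_n|\ge\cN_n\exp(-C\log^5n)$. If $1<t\le e/2$ and $a\ge1$ is a fixed integer, then at least $a^{-\lambda n}\cN_n\exp(-C\log^5n)$ members of $\cA_n$ have $|P(0)|=a$.
\end{proposition}

\begin{proof}
For $t>e/2$ put $a=1$. Let
\[
h=\lfloor\log^{3/2}n\rfloor,\qquad g=\lfloor\log^2n\rfloor,\qquad d=2g+3h,\qquad n'=n-d .
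\]
Call the coefficients of $z^{n-1},\dots,z^{n-h}$ \emph{frozen}. If $t\le e/2$, those of $1,z,\dots,z^h$ are frozen too.

\emph{Typical real polynomials.} With $\PP_{n'}$-probability at least $\frac12$, a polynomial $P$ of degree $n'$ satisfies
\begin{equation}\label{good}
n^{-C}\min(1,d_P)\le|P|e^{-n'U}\le n^C,\qquad d_P(0)\ge n^{-C},\qquad|T_2(P)-tn'|\le\log n .
\end{equation}
The first two properties follow from Lemma \ref{L2} and (\ref{R1}). For the third, homogeneity shows that $n'T_2/2\sigma^2$ has a gamma distribution of shape $n'^2t/2\sigma^2+O(n)$. Thus $T_2$ has mean $tn'+O(1)$ and bounded variance. Fix such a $P$. If $t\le e/2$, then $|P(0)|=n^{O(1)}$.

\emph{The correcting factor.} Choose $b_k,b_k'\in[-\frac12,\frac12)$ successively for $1\le k\le h$, so that
\[
w^{n'}P(1/w)\exp\Bigl(\sum_kb_kw^k\Bigr)\qquad\text{and}\qquad\frac{P(w)}{P(0)}\exp\Bigl(\sum_kb'_kw^k\Bigr)
\]
have integer Taylor coefficients up to order $h$. Let $E_1,E_2$ be the Taylor polynomials of order $h$ of the two exponentials, and put
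\[
Q_1(z)=z^{3h}E_1(1/z)+E_2(z).
\]
Define $v_0>1$ by $v_0^2+v_0^{-2}=2t=R^2+r^2$. By (\ref{I}) we have $v_0<R$ and $r<1/R$. Fix $R_*\in(v_0,R)$.

The two exponentials are bounded above and below on every fixed disc $|w|\le\varrho<1$. By Cauchy's estimates, $|E_i(w)|\ge c$ for $|w|\le1/R_*$ and $|E_i(w)|\le C|w|^{2h}$ for $|w|\ge R_*$. Hence $|Q_1|\ge c|z|^{3h}$ for $|z|\ge R_*$, and $|Q_1|\ge c$ for $|z|\le1/R_*$. In particular $T_2(Q_1)=O(h)$.

Now put $Q_0=Q_1\cdot(z^g+v_1^g)(z^g+v_2^g)$, where $v_1>v_2>0$ are determined by
\begin{equation}\label{tune}
T_2(PQ_0)=tn-\frac1n,\qquad (v_1v_2)^g=\begin{cases}a/|P(0)|,&t\le e/2,\\ 1,&t>e/2.\end{cases}
\end{equation}
These equations prescribe $v_1^2+v_2^2=2t+o(1)$ and $v_1v_2=1+o(1)$. So they are solvable, with $v_1\to v_0$ and $v_2\to1/v_0$. All frozen coefficients of $PQ_0$ are integers, and for $t\le e/2$ its constant term is $\pm a$.

Let $Q$ range over the cube of side $\delta=n^{-20d}$ centred at $Q_0$, in the space of monic real polynomials of degree $d$. Then
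\begin{equation}\label{Qbounds}
|Q|\ge c|z|^d\quad(|z|\ge R_*),\qquad|Q|\ge n^{-C}\quad(|z|\le1/R_*).
\end{equation}
So the roots of $Q$ lie in $\mathbb A$. By Rouch\'e's theorem they can be matched with those of $Q_0$ within $2d\eta$. By (\ref{good}), the coefficients of $P$ which enter the frozen coefficients of $F=PQ$ are at most $n^{Ch}$. The frozen coefficients of $F$ are therefore within $n^{-d}$ of integers.

\emph{Volume.} Varying only the constant term of $Q$, we see that on at least half of the cube $|Q(\alpha)|\ge\delta/4n$ at every root $\alpha$ of $P$. For these $Q$, every root $\beta$ of $Q$ has $d_P(\beta)\ge n^{-21d}$. By (\ref{good}), (\ref{tune}) and the equality $U=V$ on $\mathbb A$,
\begin{align*}
|\Res(P,Q)|&\ge\exp\Bigl(n'\sum_\beta V(\beta)-C\log^5n\Bigr)\\
&\ge W_{n'}(P)\,a^{-\lambda n}\exp\Bigl(\frac{n'nt}{2\sigma^2}+n'd\,\ell-C\log^5n\Bigr).
\end{align*}
Each product has at most $n^d$ such factorisations, and $\delta^d\ge\exp(-C\log^5n)$. Integrate over $P$ and $Q$. By (\ref{I}) and (\ref{ratio}), the set $\mathcal F$ of all our products satisfies
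\begin{equation}\label{volF}
\vol\mathcal F\ge a^{-\lambda n}\,\cN_{n'}\,e^{n'dI-C\log^5n}\ge a^{-\lambda n}\,\cN_n\,e^{-C\log^5n}.
\end{equation}

\emph{Rounding.} Fix a prime $p\nmid a$. Given $F\in\mathcal F$, round its frozen coefficients to the nearest integers. Replace each of the other $f$ non-leading coefficients $F_k$ by any integer in $[F_k,F_k+p)$. This gives $p^f$ monic integer polynomials $G$.

We claim that $|G-F|<|F|$ wherever $d_F\ge\eta$. We use (\ref{good}) and (\ref{Qbounds}) in three regions.
\begin{itemize}
\item For $|z|\ge R_*$ we have $|F|\ge n^{-C}|z|^n$, while $|G-F|\le n(n^{-d}+pR_*^{-h})|z|^n$.
\item For $|z|\le1/R_*$ and $t\le e/2$ we have $|F|\ge n^{-C}$, while $|G-F|\le n(n^{-d}+pR_*^{-h})$.
\item In the remaining region $U\ge\log^+|z|+c$ and $|Q|\ge\eta^d$. So $|F|\ge e^{cn}\max(1,|z|)^n$, while $|G-F|\le pn\max(1,|z|)^n$.
\end{itemize}
Since $R_*^{-h}=O(n^{-\infty})$, the claim follows. The roots therefore move by at most $2n\eta$, and $T_2(G)\le tn$ by (\ref{tune}). For $t\le e/2$ we have $|G(0)|=a$.

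\emph{Irreducibility.} We use the following consequence of Weil's theorem \cite{Hsu}. Among monic polynomials of degree $n$ over $\mathbb F_p$, prescribe the first $l$ coefficients after the leading one, and an invertible residue class modulo $z^k$. The number of irreducible ones is
\[
\frac{p^{n-l}}{n\,\varphi(z^k)}+O\bigl((l+k+1)p^{n/2}\bigr),
\]
where $\varphi(z^k)\le p^k$ is the number of invertible classes.

Take $l=h$, and $k=h+1$ or $k=0$ according to which coefficients are frozen. Then at least $p^f/2n$ of the polynomials $G$ attached to $F$ are irreducible modulo $p$, and so belong to $\cA_n$. Each $G$ arises from a set of $F$ of volume at most $p^f$. We thus obtain at least $\vol\mathcal F/2n$ different $G$, and (\ref{volF}) completes the proof.
\end{proof}

\section{Units and Real Conjugates}

\begin{proof}[Proof of Theorem \ref{T3}]
The upper bound follows from Lemma \ref{L5} and Proposition \ref{P1} with $a=1$. The lower bound is Proposition \ref{P2} with $a=1$. The size of $\cN_n$ is given by (\ref{ratio}).
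\end{proof}

Dividing by $|\cA_n|$, we get the following. Let $E$ be a set of regular members of $\cA_n$ with $|P(0)|\ge a$. Then
\begin{equation}\label{transfer}
|E|/|\cA_n|\le\exp(C\log^6n)\,a^{-\lambda n}\,\PP_n(E^+).
\end{equation}
The members which are not regular form a proportion at most $\exp(-cn^{5/3})$, and can be ignored below.

\begin{proof}[Proof of Theorem \ref{T1}]
In (a) the upper bounds follow from (\ref{transfer}) with $\PP_n(E^+)\le1$, taking $a=2$ for the non-units. The lower bounds follow from Proposition \ref{P2} and Theorem \ref{T3}.

For (b) let $0\le\Lambda\le n$. By (\ref{R1}), $\PP_n(d_F(0)<e^{-\Lambda})\le n^Ce^{-\Lambda}$. Together with Lemma \ref{L2}, this shows that $\log|F(0)|$ lies within $2\Lambda$ of $nU(0)=\frac n2\log(2t/e)$, except with probability $n^Ce^{-\Lambda}$. Closeness changes this logarithm by less than $1$. Apply (\ref{transfer}), once with $\Lambda=\log^7n$ and once with $\Lambda=cn$.
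\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Part (a) holds because the potentials $u_P/n$ of regular polynomials converge uniformly to $U$.

For the rest we use (\ref{transfer}) in the following form. Suppose that a property of $F$ fails with $\PP_n$-probability at most $\exp(-n^c)$. Then, for a proportion of $P\in\cA_n$ tending to one, some $F$ close to $P$ has that property. The points of $X_P$ and $X_F$ can then be matched within $n^{-4}$.

For (c) take $G(X)=\exp(-\sum_{z\in X}\phi(z))$, with $\phi\ge0$ Lipschitz and compactly supported. Then $G(X_P-b)-G(X_F-b)=O(n^{-3})$. The bulk $\Omega$ occupies a fraction $1-o(1)$ of both $\mathbb A_n$ and $\mathbb A_n\cap\R$. By Lemma \ref{L4}, the average of $G(X_P-b)$ over real $b$ tends in probability to $\E G(\cX)$. The average over the plane tends to the Ginibre expectation, by the limit of $\cX-b$ found in section 3 and reflection in the real axis. A countable family of these Laplace functionals determines weak convergence, so (c) follows.

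For (b) fix a small $\varepsilon>0$. Let $G_+$ count the points with $0\le x<1$ and $|y|\le\varepsilon$. Let $G_-$ count the real points in $[0,1)$ that have no other point within distance $\varepsilon$. By conjugation symmetry, such an isolated real point of $X_F$ is matched with a real point of $X_P$. The number of real roots of $P$ therefore lies between
\[
\int_\R G_-(X_F-b)\,db\qquad\text{and}\qquad\int_\R G_+(X_F-b)\,db .
\]
We claim that the centres $b\notin\Omega$ contribute $O(n^{1/5})$, except with probability $\exp(-cn^{1/10})$.

By (\ref{R1}) we may assume that no point is further than $n^{1/10}$ from $\mathbb A_n$. Only a set of centres of length $O(n^{1/10})$ then remains. We may also assume the bounds of Lemma \ref{L2} with $\Lambda=n^{1/10}$. In any rescaled unit disc choose a point at distance at least $1/n$ from the roots, and apply Jensen's formula on the circle of radius $4$ about it. The Laplacian of $nU$ is bounded on this scale, so the disc contains $O(n^{1/10})$ roots. This proves the claim.

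By Lemma \ref{L4}, the centres in $\Omega$ contribute
\[
2\bigl(\sqrt{1+\lambda}-\sqrt\lambda\bigr)\sqrt n\ \E G_\pm(\cX)
\]
up to an error $2\varepsilon\sqrt n$. Both expectations tend to $S(0)$ as $\varepsilon\to0$, which proves (b).
\end{proof}

\section{Conclusion}

The symplectic structure of the real Ginibre ensemble survives the restriction to integer coefficients. For every fixed $t>1$ it describes the local statistics of the conjugates of almost all algebraic integers of large degree and mean square at most $t$, and it gives the number of their real conjugates. At the accuracy reached here, integrality enters only through the inequality $|P(0)|\ge1$. For $t<e/2$ this inequality opens a hole in the circular law and is almost always an equality.

Two questions are left open. At $t=e/2$ Theorems \ref{T2} and \ref{T3} hold, but we have not determined whether the proportion of units has a positive limit. We have also not identified the factor $\exp(O(\log^6n))$ in Theorem \ref{T3}. One may conjecture that its arithmetic part is a theta series in the few coarse coefficients.

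\end{document}
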